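# Nearly lossless synthesis of fixed-shape safety certificates from Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many samples of an unknown Lipschitz nonlinearity can prove that a set of states is safe. Available methods use conservative sufficient conditions or partition the state space at a cost exponential in its dimension. This paper considers systems with a known linear part, noise-free samples at arbitrary locations, and ellipsoidal safe sets of a given shape. We give a deterministic method whose output is safe for every nonlinearity consistent with the data and the Lipschitz bound $L$. The set it returns is at least as large as any candidate that a linear controller keeps safe, with margin $\eta$, under the bound $(1+\varepsilon)L$. For fixed $\varepsilon$, the number and size of the convex programs solved are polynomial in the dimensions, the number of samples, $1/\eta$, and a bound on the magnitude and conditioning of the problem data. For a fixed number of inputs, the method extends to compete with all feedback laws. Running time polynomial also in $1/\varepsilon$ is impossible unless P = NP.

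## I. Introduction

A learning algorithm can be run on a constrained system if a backup controller takes over at the boundary of a safe set [2], [3]. When part of the dynamics is unknown, this set has to be certified from measurements.

Wabersich and Zeilinger [1] proposed a convex method for this task. Given the shape of an ellipsoid, they bound the effect of the nonlinearity by one quadratic form and then optimize the size of the ellipsoid and a linear gain. Their main theorem states that a solution, if one exists, is safe. It has no converse. It also requires densely spaced samples, whose number grows exponentially with the dimension. We ask whether convex optimization can find essentially every certificate of this form that a given data set supports, at a cost polynomial in both the dimension and the number of samples.

*Contributions:* As in [1], the linear part and the ellipsoid's shape are given and the data are noise-free. The sample locations are arbitrary.

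1. Theorem III.5 gives a method that is sound for the Lipschitz bound $L$. It is complete for linear controllers that are safe with margin $\eta$ under the bound $(1+\varepsilon)L$. With $N$ samples and $m$ inputs, it solves $m(N\Lambda)^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ convex programs of polynomial size. Here $\Lambda$, defined in (2), bounds $1/\eta$ and the magnitude and conditioning of the problem data.
2. Proposition III.7 shows that the loss $\varepsilon$ cannot be removed in polynomial time unless P = NP. Under the exponential time hypothesis, the exponent in a time bound of this form must grow as a power of $1/\varepsilon$.
3. Theorem IV.1 obtains the same completeness against arbitrary feedback laws, at an additional cost factor $\Lambda^{O(m)}$.

The main tool is a rounding lemma that keeps a point on the ellipsoid, up to an arbitrarily small tolerance, and loses nothing in the Lyapunov derivative. The remaining error is charged to the Lipschitz bound. For this reason the exponent does not depend on the linear dynamics, the eccentricity of the ellipsoid, or the margin. Its constant is large, so these are complexity results and we make no claim about practical speed.

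*Related work:* The closest result is [1]. Later work treats Lipschitz data by Hamilton–Jacobi reachability on a grid [4], by trees in which a cell splits into $2^n$ parts [5], and by Lyapunov functions on a tessellation [6]. See [7] for a survey and [8] for online filters with a given barrier function. The methods [4]–[6] allow more general sets than ours, but they partition the state space. Polynomial models are treated in [9], and exact conditions for Lur'e systems with a single sector bound are given in [10]. We know of no earlier method for Lipschitz data that combines near-completeness with polynomial dependence on dimension and sample size.

Our description of the consistent function values is standard set-membership reasoning [11]. Finding a point far from all samples is the maximin dispersion problem, for which convex relaxations and NP-hardness are known [12], [13]. Our hardness proof adapts the classical argument for norm maximization [14]. Rounding with random signs in an eigenbasis comes from [15]. The search uses the energy decrement of weak regularity [16], subspace enumeration [17], and the principle of conditioning a relaxation until it can be rounded [18]. The gain update is the relaxation method of [19].

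*Structure of the paper:* Section II fixes the setting. Section III proves the main theorem and the lower bound. Section IV treats nonlinear feedback, and Section V concludes.

*Notation:* The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A quadratic function is a polynomial of degree at most two.

A *moment functional* $\mathbb E$ is given by a mean $\bar z$ and a covariance $\Sigma\succeq0$. If $f$ has quadratic part $z^\top Hz$, then $\mathbb Ef=f(\bar z)+\operatorname{tr}(H\Sigma)$. This is the expectation under the Gaussian with these moments. It is linear in $(\bar z,\Sigma+\bar z\bar z^\top)$, and these pairs are described by a linear matrix inequality.

For $M\succeq0$ with eigenvalues $\lambda_i$ and $a>0$, let
$$
\operatorname{ex}_a(M)=\sum_i\max\{\lambda_i-a,0\}
=\min_{Y\succeq0,\;Y\succeq M-aI}\operatorname{tr}Y
=\max_{0\preceq\Theta\preceq I}\operatorname{tr}\Theta(M-aI).
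$$
This function is monotone in $M$. All constants hidden in $O(\cdot)$ are absolute.

## II. Problem description

The system is
$$
\dot x=Ax+Bu+d(x),\qquad x\in\mathbb X\subseteq\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m. \tag{1}
$$
The matrices $A,B$ are known. The polyhedra $\mathbb X$ and $\mathbb U$ contain the origin, and $\mathbb U$ is bounded and given by $n_u$ inequalities. The map $d$ is locally Lipschitz and is known only through $N\ge1$ samples $(x_j,d(x_j))$.

We are given $P\succ0$ and write $V(x)=x^\top Px$ and $\mathcal S(\gamma)=\{x:V(x)\le\gamma\}$. The level $\gamma$ is to be chosen in $\Gamma=[\gamma_1,\gamma_2]$, where $0<\gamma_1\le\gamma_2$ and $\mathcal S(\gamma_2)\subseteq\mathbb X$.

**Assumption II.1.** A compact set $\mathcal R$ contains the points $x_j$ and the ring $\{\gamma_1\le V\le\gamma_2\}$. One of the following functions $\varphi$ is known to be $L$-Lipschitz on $\mathcal R$, with $L>0$:

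- (S) $\varphi(x)=x^\top Pd(x)$, where $0\notin\mathcal R$. In this case put $\ell(x)=1$.
- (V) $\varphi(x)=d(x)$. In this case put $\ell(x)=Px$.

Case (S) is the kind of bound used in [1]. In both cases $x^\top Pd(x)=\ell(x)^\top\varphi(x)$, and the values $y_j=\varphi(x_j)$ are known. For $\theta\ge1$, a locally Lipschitz map $\tilde d$ is *$\theta$-consistent* if it matches the samples and satisfies the same case of the assumption with constant $\theta L$.

**Definition II.2.** Let $u_{\mathcal S}:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and map $\mathcal S(\gamma)$ into $\mathbb U$. Consider trajectories that apply $u_{\mathcal S}(x)$ whenever $V(x)\ge\gamma$, and arbitrary measurable inputs from $\mathbb U$ otherwise. The set $\mathcal S(\gamma)$ is *safe* under $u_{\mathcal S}$ if no such trajectory starting in it leaves it.

Fix $\varepsilon\in(0,1]$ and $\eta>0$. Let $\Lambda\ge2$ be an upper bound on
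$$
\|A\|,\ \|B\|,\ \|P\|,\ \|P^{-1}\|,\ L,\ |x_j|,\ |y_j|,\ \gamma_2,\ 1/\gamma_1,\ \max_{u\in\mathbb U}|u|,\ 1/\eta. \tag{2}
$$

**Remark II.3.** Our upper bounds count convex programs. These programs, and the accompanying linear algebra, are taken to be solved exactly. The bounds are polynomial in $\Lambda$, not in $\log\Lambda$.

## III. Safe sets from arbitrarily placed data

We first state the exact safety condition and illustrate what dense sampling can waste. We then develop the method and show that its loss is necessary.

### A. Exact condition for an ellipsoidal safe set

Let $z=(x,w)$, where $Lw$ stands for a possible value of $\varphi(x)$. Put $w_j=y_j/L$ and $z_j=(x_j,w_j)$, and define
$$
\mathcal Z_\theta=\{z:|w-w_j|\le\theta|x-x_j|\text{ for all }j\},\qquad
F(z,u)=x^\top P(Ax+Bu)+L\ell(x)^\top w .
$$
Every $z_j$ lies in $\mathcal Z_1$.

Kirszbraun's theorem [20] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Hence, for each $z\in\mathcal Z_\theta$, there is a $\theta L$-Lipschitz map $\tilde\varphi$ on $\mathbb R^n$ with $\tilde\varphi(x_j)=y_j$ and $\tilde\varphi(x)=Lw$. We call it an *interpolant through $z$*.

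**Lemma III.1.** *Let Assumption II.1 hold, let $\gamma\in\Gamma$, and let $u_{\mathcal S}$ be as in Definition II.2. Then $\mathcal S(\gamma)$ is safe for all $\theta$-consistent nonlinearities if and only if $F(z,u_{\mathcal S}(x))\le0$ for all $z\in\mathcal Z_\theta$ with $V(x)=\gamma$.*

*Proof.* At a boundary point, every $\theta$-consistent nonlinearity gives $\dot V=2F(z,u_{\mathcal S}(x))$ for some $z\in\mathcal Z_\theta$. If these values are nonpositive, Nagumo's theorem [21] shows that $\mathcal S(\gamma)$ is invariant under $u_{\mathcal S}$. A trajectory reaching $V>\gamma$ would have used $u_{\mathcal S}$ since its last visit to the boundary, which is impossible.

Conversely, let $z$ violate the inequality and let $\tilde\varphi$ be an interpolant through $z$. In case (V), take $\tilde d=\tilde\varphi$. In case (S), take
$$
\tilde d(x')=d(x')+\frac{\tilde\varphi(x')-x'^\top Pd(x')}{\max\{V(x'),\min_{\mathcal R}V\}}\;x'.
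$$
This map is locally Lipschitz, matches the samples, and satisfies $x'^\top P\tilde d(x')=\tilde\varphi(x')$ on $\mathcal R$. In both cases $\tilde d$ is $\theta$-consistent and $\dot V>0$ at $x$. ∎

The admissible linear gains are
$$
\mathcal K(\gamma)=\{K:Kx\in\mathbb U\text{ for all }x\in\mathcal S(\gamma)\}.
$$
An inequality $a^\top u\le b$ of $\mathbb U$ gives the convex constraint $\sqrt\gamma\,|P^{-1/2}K^\top a|\le b$. For $\gamma\in\Gamma$, the set $\mathcal S(\gamma)$ lies between the centered balls of radii $1/\Lambda$ and $\Lambda$. Hence $\|K\|\le\Lambda^2$ on $\mathcal K(\gamma)$.

Write $F_K(z)=F(z,Kx)$ and
$$
\Psi_\theta(\gamma,K)=\max\{F_K(z):z\in\mathcal Z_\theta,\ V(x)=\gamma\}.
$$
By Lemma III.1, the data justify a pair $(\gamma,K)$ exactly when $K\in\mathcal K(\gamma)$ and $\Psi_1(\gamma,K)\le0$.

### B. Motivating example

Let $n\ge2$, $P=B=I$, $L=\gamma=1$, $\mathbb X=[-2,2]^n$, $\mathbb U=\frac1{4\sqrt n}[-1,1]^n$, and
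$$
A=-\tfrac14I-32\operatorname{diag}(0,0,1,\dots,1).
$$
Suppose the unknown nonlinearity happens to be $d=0$.

*Dense sampling:* The method of [1] requires a sample within distance $\delta$ of every point of the unit ball. At $x=e_1$, its conditions imply $\delta\le-x^\top(A+K)x\le\frac12$. Comparing volumes gives $N\ge2^n$.

*Exact condition:* Take 101 equally spaced samples on the unit circle of the first two coordinates. Let $|x|=1$, and let $t$ be the norm of its remaining coordinates. Then $x$ is within $\sqrt2\,t+\pi/101$ of a sample, so
$$
\Psi_2(1,0)\le\max_t\left(-\tfrac14-32t^2+2\sqrt2\,t+\tfrac{2\pi}{101}\right)\le-\tfrac18 .
$$
Theorem III.5, with $\varepsilon=1$, $\eta=1/8$ and $\Lambda=33$, therefore certifies the unit ball from these 101 samples in every dimension.

### C. Computation of the level and the gain

We use the constants
$$
\kappa=\frac{\varepsilon}{1000},\quad\beta=\kappa^2,\quad\alpha=\frac{\beta}{\ln(32N)},\quad\tau=\Lambda^{-15},\quad\rho_0=\Lambda^{-19},\quad r_0=\frac{\tau}{16}.
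$$
Counterexamples to safety will be allowed to lie in the slightly enlarged set
$$
\mathcal W(\gamma)=\{z\in\mathcal Z_{1+\varepsilon}:|V(x)/\gamma-1|\le\tau\}.
$$
For $\gamma\in\Gamma$, its points satisfy $|x|\le2\Lambda$.

**Lemma III.2.** *Let Assumption II.1 hold and $\gamma,\gamma^*\in\Gamma$. Let $G$ be either $F_K$ with $\|K\|\le\Lambda^2$, or $\Phi(z)=\min_{u\in\mathbb U}F(z,u)$.*

1. *If $G\le-\eta$ on $\mathcal Z_{1+\varepsilon}\cap\{V=\gamma^*\}$ and $\gamma^*\le\gamma\le(1+\tau)\gamma^*$, then $G\le-13\eta/16$ on $\mathcal W(\gamma)$.*
2. *If $z\in\mathcal Z_1$, $V(x)=\gamma$ and $|x-x_j|<\rho_0$, then $z_j\in\mathcal W(\gamma)$ and $G(z_j)\ge G(z)-\eta/16$.*

*Proof.* Let $\tilde\varphi$ be a $2L$-Lipschitz interpolant. On $\{|x|\le2\Lambda\}$ we have $|\tilde\varphi|\le7\Lambda^2$ and $|\ell|\le2\Lambda^2$, so $\ell^\top\tilde\varphi$ is $11\Lambda^3$-Lipschitz. The remaining part of $G$ is $8\Lambda^5$-Lipschitz. Thus $x\mapsto G(x,\tilde\varphi(x)/L)$ is $\Lambda^9$-Lipschitz on this ball.

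1) For $z\in\mathcal W(\gamma)$ we have $|V(x)/\gamma^*-1|\le3\tau$. Scaling $x$ to the level $\gamma^*$ moves it by at most $3\tau\Lambda$. An interpolant through $z$ gives $G(z)\le-\eta+3\tau\Lambda^{10}\le-13\eta/16$.

2) We have $|V(x_j)/\gamma-1|\le2\Lambda^3\rho_0\le\tau$. An interpolant through $z$ gives $|G(z_j)-G(z)|\le\Lambda^9\rho_0\le\eta/16$. ∎

*Relaxing the search for a counterexample:* Fix $\gamma\in\Gamma$ and a quadratic function $f$. Put $Tz=\gamma^{-1/2}P^{1/2}x$, so that the boundary is $|Tz|=1$. We look for $z\in\mathcal Z_1$ on the boundary with $f(z)\ge0$.

The search localizes $z$ in two metrics. A *node* $(\rho,c,s,r)$ represents the guesses $|z-c|\le\rho$ and $|Tz-s|\le r$. It is *coarse* if $r>r_0$ and *fine* otherwise. Define the affine functions
$$
h=\frac{z-c}{\rho},\qquad g=\frac{Tz-s}{r},\qquad D=1+|s|^2-2s^\top Tz.
$$
On the boundary, $D=|Tz-s|^2$. At a coarse node we solve the semidefinite program
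$$
\begin{aligned}
\min_{\mathbb E}\quad&\operatorname{ex}_\alpha(\mathbb E\,hh^\top)+\operatorname{ex}_\beta(\mathbb E\,gg^\top)&&&&\text{(3)}\\
\text{s.t.}\quad&\mathbb E|Tz|^2=1,\qquad\mathbb Ef\ge0,&&&&\text{(3a)}\\
&\mathbb E|x-x_j|^2\ge\max\{\mathbb E|w-w_j|^2,\ \rho^2/8\}\quad\text{for all }j,&&&&\text{(3b)}\\
&\mathbb E|h|^2\le1,\qquad\mathbb E|g|^2\le1,&&&&\text{(3c)}\\
&\mathbb E(D-r^2)^2\le\beta^2r^4.&&&&\text{(3d)}
\end{aligned}
$$
At a fine node, (3d) and the second term of the cost are omitted.

Call $\mathbb E$ *valid* if, for every quadratic function $q$, some $z\in\mathcal W(\gamma)$ satisfies $q(z)\ge\mathbb Eq$. Evaluation at a point of $\mathcal W(\gamma)$ is valid. The next lemma shows that solutions of small cost are valid too.

**Lemma III.3.** *Every feasible point of (3) with cost at most $2\beta$ is valid.*

*Proof.* Let $\mathbb E$ have mean $\bar z$ and covariance $\Sigma$, and fix a quadratic function $q$. Put
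$$
\mu=T\bar z,\qquad\Sigma_T=T\Sigma T^\top,\qquad\nu=\operatorname{tr}\Sigma_T=1-|\mu|^2 .
$$
By (3c), $\nu\le r^2$.

*1) Covariance bounds.* Let $\Pi_+$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2\alpha\rho^2$. Since $\Sigma\preceq\rho^2\,\mathbb E\,hh^\top$, we have $\operatorname{ex}_\alpha(\Sigma/\rho^2)\le2\beta$. With (3c) and $\alpha\le\beta$, this gives
$$
\operatorname{tr}\Sigma\le\rho^2,\qquad\|\Sigma\|\le3\beta\rho^2,\qquad\operatorname{tr}(\Pi_+\Sigma)\le4\beta\rho^2. \tag{4}
$$

At a coarse node, the cost bound also gives $\Sigma_T+(\mu-s)(\mu-s)^\top\preceq3\beta r^2I$. By (3a), $\mathbb ED=\nu+|\mu-s|^2$. Constraint (3d) bounds the mean and variance of $D$, so that $\mathbb ED\ge(1-\beta)r^2$ and $4s^\top\Sigma_Ts\le\beta^2r^4$. Hence $\nu\ge(1-4\beta)r^2\ge r^2/2$, and
$$
\|\Sigma_T\|\le6\beta\nu,\qquad
\sqrt{\mu^\top\Sigma_T\mu}\le\sqrt{s^\top\Sigma_Ts}+\|\Sigma_T\|^{1/2}|\mu-s|\le7\beta\nu. \tag{5}
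$$

*2) Choice of a direction.* Let $\tilde q=q-\lambda(|Tz|^2-1)$, with symmetric quadratic part $H$. At a coarse node, choose $\lambda$ so that $\operatorname{tr}(H\Sigma)=0$, which is possible because $\nu>0$. At a fine node, choose $\lambda=0$. In both cases $\mathbb E\tilde q=\mathbb Eq$.

Choose an orthogonal matrix $O$ such that $O^\top\Sigma^{1/2}H\Sigma^{1/2}O$ is diagonal. Put $\xi=\Sigma^{1/2}O\chi$, where $\chi$ has independent uniform signs as entries. Then $\xi$ has covariance $\Sigma$, and every outcome satisfies
$$
\xi^\top H\xi=\operatorname{tr}(H\Sigma). \tag{6}
$$
For symmetric $M$ we have $\operatorname{Var}(\chi^\top M\chi)\le2\|M\|_F^2$. For $M\succeq0$ this is at most $2\|M\|\operatorname{tr}M$.

Let $\Pi$ range over the two coordinate projections onto $x$ and $w$. Each of the following events fails with probability at most $1/8$.

- For each of the two $\Pi$: $\big||\Pi\xi|^2-\operatorname{tr}(\Pi\Sigma)\big|\le7\kappa\rho^2$. By (4) the variance is at most $6\beta\rho^4$, so Chebyshev's inequality applies.
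- $|\Pi_+\xi|\le6\kappa\rho$, by (4) and Markov's inequality.
- $|a^\top(I-\Pi_+)\xi|\le2\kappa\rho|a|$ simultaneously for the $2N$ vectors $a=\Pi(\bar z-z_j)$. Each expression is a signed sum whose squared coefficients total at most $2\alpha\rho^2|a|^2$. Hoeffding's inequality bounds the total failure probability by $4Ne^{-\beta/\alpha}=1/8$.
- At a coarse node, two events: $\big||T\xi|^2-\nu\big|\le10\kappa\nu$ and $|\mu^\top T\xi|\le21\beta\nu$. By (5), the variances are at most $12\beta\nu^2$ and $49\beta^2\nu^2$.
- At a fine node: $|T\xi|\le3r$, by Markov's inequality.

There are at most six events, so some outcome satisfies all of them. They are unchanged under $\xi\mapsto-\xi$. We may therefore also require $\xi^\top\nabla\tilde q(\bar z)\ge0$.

*3) Return to the ellipsoid.* We take $z=\bar z+t\xi$ for a suitable $t>0$. At a coarse node,
$$
\frac{|Tz|^2-1}{\nu}=a_2t^2+2a_1t-1,\qquad|a_2-1|\le10\kappa,\quad|a_1|\le21\kappa^2\le\kappa/4 .
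$$
This expression is at most $-5\kappa$ when $t^2=1-16\kappa$. It is at least $5\kappa-160\kappa^2>0$ when $t^2=1+16\kappa$. Choose a root $t$ in between. Then $|Tz|=1$. By (6) and $\operatorname{tr}(H\Sigma)=0$,
$$
q(z)=\tilde q(z)=\tilde q(\bar z)+t\,\xi^\top\nabla\tilde q(\bar z)\ge\tilde q(\bar z)=\mathbb Eq .
$$

At a fine node take $t=1$. Then (6) gives $q(z)\ge\mathbb Eq$, and
$$
\big||Tz|^2-1\big|\le\nu+2|T\xi|+|T\xi|^2\le16r_0=\tau .
$$

*4) Consistency with the samples.* Let $X_j=\mathbb E|x-x_j|^2$. By (3b), $\rho^2\le8X_j$ and $|\Pi(\bar z-z_j)|^2\le X_j$ for both projections. We have
$$
|\Pi(z-z_j)|^2-\mathbb E|\Pi(z-z_j)|^2=2t\,\xi^\top\Pi(\bar z-z_j)+t^2|\Pi\xi|^2-\operatorname{tr}(\Pi\Sigma).
$$
By step 2 and $|t^2-1|\le16\kappa$, the absolute value of the right side is at most
$$
16t\kappa\rho\sqrt{X_j}+(7t^2+16)\kappa\rho^2\le250\kappa X_j=\tfrac\varepsilon4X_j .
$$
Consequently
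$$
|w-w_j|^2\le(1+\tfrac\varepsilon4)X_j\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,|x-x_j|^2\le(1+\varepsilon)^2|x-x_j|^2 .
$$
Thus $z\in\mathcal W(\gamma)$. ∎

*Branching on the dual solution:* Suppose (3) is feasible with optimal value above $2\beta$. Its feasible set is convex and, by (3c), compact. The minimax theorem gives matrices $0\preceq\Theta_1,\Theta_2\preceq I$ such that every feasible $\mathbb E$ satisfies
$$
\big(\mathbb E\,h^\top\Theta_1h-\alpha\operatorname{tr}\Theta_1\big)+\big(\mathbb E\,g^\top\Theta_2g-\beta\operatorname{tr}\Theta_2\big)>2\beta. \tag{7}
$$
At a fine node, $\Theta_2=0$. Compactness also excludes a duality gap. The matrices can therefore be taken as the multipliers of the constraints $Y\succeq M-aI$ at any dual feasible point of value above $2\beta$.

Let $W_1$ be spanned by $\lceil1/\alpha\rceil$ leading eigenvectors of $\Theta_1$, and $W_2$ by $\lceil1/\beta\rceil$ leading eigenvectors of $\Theta_2$. If the ambient dimension is smaller, take the whole space.

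For a $k$-dimensional subspace $W$, let $\mathcal N(W)$ consist of the points of norm at most $1+\kappa/2$ in a cubic lattice of spacing $\kappa/\sqrt k$. Every point of the unit ball of $W$ is within $\kappa/2$ of this net. The lattice cubes around its points lie in the ball of radius 2, whose volume is at most $(8\pi e/k)^{k/2}$. Hence the net has at most $(9/\kappa)^k$ points.

The procedure $\mathrm{Search}(\gamma,f)$ starts from the roots $(\rho,z_j,0,1)$, for all $j$ and all integer powers of two $\rho\in[\rho_0,6\Lambda]$. It solves (3) at each node. If the optimal value is at most $2\beta$, it stops and returns the minimizer. Otherwise it creates the following children.

- *Moves of $c$.* If (3) is feasible and fewer than $\lfloor2/\beta\rfloor$ such moves precede the node, create $(\rho,c+\rho v,s,r)$ for each $v\in\mathcal N(W_1)$.
- *Moves of $s$.* If the node is coarse, create $(\rho,c,s+rv,r\sqrt{1-\beta/2})$ for $v=0$. If (3) is also feasible, do so for every $v\in\mathcal N(W_2)$.

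When all nodes have been processed, the procedure returns nothing.

**Lemma III.4.** *The search visits $(N\Lambda)^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ nodes. Any functional it returns is valid and satisfies $\mathbb Ef\ge0$. It does return one if some $z^*\in\mathcal Z_1$ satisfies $V(x^*)=\gamma$, $f(z^*)\ge0$ and $\min_j|x^*-x_j|\ge\rho_0$.*

*Proof.* There are $O(N\log\Lambda)$ roots. A path contains at most $k_1=\lfloor2/\beta\rfloor$ moves of $c$, each with at most $(9/\kappa)^{\lceil1/\alpha\rceil}$ choices. It contains at most $k_2=\lceil(4/\beta)\ln(1/r_0)\rceil$ moves of $s$, each with at most $(9/\kappa)^{\lceil1/\beta\rceil}$ choices. There are at most $2^{k_1+k_2+1}$ sequences of move types. Multiplying these numbers proves the bound. The second assertion follows from Lemma III.3 and (3a).

For the third, write $h^*,g^*$ for the values of $h,g$ at $z^*$. Say that a node reached after $k$ moves of $c$ *tracks* $z^*$ if
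$$
|h^*|^2\le1-k\beta/2,\qquad|g^*|\le1 .
$$
Let $x_j$ be a sample nearest to $x^*$, at distance $\Delta\in[\rho_0,2\Lambda]$. Then $|z^*-z_j|\le\sqrt2\Delta$. The root at $z_j$ with $\sqrt2\Delta\le\rho<2\sqrt2\Delta$ tracks $z^*$, and evaluation at $z^*$ satisfies (3a) and (3b) throughout its tree.

We show that a tracking node in this tree either stops the search or has a tracking child. Since the tree is finite, this completes the proof.

If the node is coarse and $|g^*|^2\le1-\beta/2$, the move of $s$ with $v=0$ tracks $z^*$. Otherwise, evaluation at $z^*$ is feasible for (3). Indeed, (3c) holds by tracking, and at a coarse node (3d) holds because $D(z^*)=r^2|g^*|^2$. If the search does not stop, one of the two brackets in (7) therefore exceeds $\beta$ at $z^*$.

Suppose it is the first. The eigenvalues of $\Theta_1$ on $W_1^\perp$ are at most $\alpha\operatorname{tr}\Theta_1$. With $p$ the projection of $h^*$ onto $W_1$,
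$$
\beta+\alpha\operatorname{tr}\Theta_1<h^{*\top}\Theta_1h^*\le|p|^2+\alpha\operatorname{tr}\Theta_1 .
$$
Choose $v\in\mathcal N(W_1)$ with $|p-v|\le\kappa/2$. Then
$$
0\le|h^*-v|^2=|h^*|^2-|p|^2+|p-v|^2\le1-(k+1)\beta/2 .
$$
In particular $k+1\le2/\beta$. The corresponding child therefore exists and tracks $z^*$.

If the second bracket exceeds $\beta$, the node is coarse. The same argument gives $v\in\mathcal N(W_2)$ with $|g^*-v|^2\le1-\beta/2$, and that move of $s$ tracks $z^*$. ∎

*Selection of the level and the gain:* A valid functional yields a linear inequality in $K$ that every sufficiently safe gain satisfies. The rounding of Lemma III.3 thus never has to be carried out.

**Algorithm 1.** Go through the levels $\gamma=\gamma_2(1+\tau)^{-k}\ge\gamma_1$, $k=0,1,\dots$. At each level, start with $K=0$ and repeat:

1. If some $z_j\in\mathcal W(\gamma)$ has $F_K(z_j)\ge-\eta/4$, let $\mathbb E$ be evaluation at $z_j$ and go to step 3.
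2. Run $\mathrm{Search}(\gamma,F_K)$. If it returns nothing, output $(\gamma,K)$ and stop. Otherwise let $\mathbb E$ be its result.
3. Replace $K$ by its Frobenius projection onto $\{K'\in\mathcal K(\gamma):\mathbb EF_{K'}\le-3\eta/4\}$. Pass to the next level if this set is empty or if more than $m\Lambda^{20}$ projections have been made at this level.

If no level remains, report failure.

**Theorem III.5.** *Let Assumption II.1 hold, let $\varepsilon\in(0,1]$ and $\eta>0$, and let $\Lambda$ be as in (2).*

1. *(Soundness.) If Algorithm 1 outputs $(\gamma,K)$, then $\mathcal S(\gamma)$ is safe under $u_{\mathcal S}(x)=Kx$ for every 1-consistent nonlinearity, and in particular for system (1).*
2. *(Completeness.) If some $\gamma^*\in\Gamma$ and $K^*\in\mathcal K(\gamma^*)$ satisfy $\Psi_{1+\varepsilon}(\gamma^*,K^*)\le-\eta$, then the algorithm outputs a pair with $\gamma\ge\gamma^*$.*
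3. *(Cost.) It solves at most $m(N\Lambda)^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ semidefinite or second-order cone programs, each of size polynomial in $n,m,n_u,N$.*

*Proof.* 1) Every iterate lies in $\mathcal K(\gamma)$. Suppose the output has $F_K(z^*)\ge0$ for some $z^*\in\mathcal Z_1$ on the boundary. The search returned nothing, so Lemma III.4 places $x^*$ at distance less than $\rho_0$ from a sample. By Lemma III.2, that sample would have been selected in step 1, a contradiction. Thus $\Psi_1(\gamma,K)<0$, and Lemma III.1 applies.

2) Let $\gamma$ be the smallest listed level with $\gamma\ge\gamma^*$. Then $\gamma\le(1+\tau)\gamma^*$. It suffices to show that the algorithm stops at this level if it reaches it.

The gain $K^\circ=\sqrt{\gamma^*/\gamma}\,K^*$ lies in $\mathcal K(\gamma)$. On $\mathcal W(\gamma)$ we have $|F_{K^\circ}-F_{K^*}|\le4\Lambda^6\tau\le\eta/16$. Lemma III.2 then gives $F_{K^\circ}\le-3\eta/4$ on $\mathcal W(\gamma)$. Every functional used in step 3 is valid, so $K^\circ$ belongs to every set onto which we project. If $K^+$ is the projection of $K$, it follows that
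$$
\|K^+-K^\circ\|_F^2\le\|K-K^\circ\|_F^2-\|K^+-K\|_F^2 .
$$

Each projection lowers the affine function $K\mapsto\mathbb EF_K$ by at least $\eta/2$. Its gradient is $B^\top P\,\mathbb E\,xx^\top$. Validity gives $\mathbb E|x|^2\le4\Lambda^2$, so the gradient has Frobenius norm at most $4\Lambda^4$. Hence
$$
\|K^+-K\|_F\ge\frac{\eta}{8\Lambda^4}\ge\Lambda^{-8}.
$$
Since $\|K^\circ\|_F^2\le m\Lambda^4$, at most $m\Lambda^{20}$ projections can occur. The level is therefore never abandoned, and the algorithm stops in step 2.

3) There are $\Lambda^{O(1)}$ levels and $m\Lambda^{O(1)}$ iterations at each. Lemma III.4 bounds the cost of one iteration. ∎

**Remark III.6.** The conditions of [1] imply that every boundary point $x$ has a sample within distance $\delta$ such that
$$
x^\top P(A+BK)x+y_j+\delta L\le0 .
$$
If this holds with $(1+\varepsilon)L$ in place of $L$ and $-\eta$ in place of $0$, then $\Psi_{1+\varepsilon}(\gamma,K)\le-\eta$. Up to these tolerances, Algorithm 1 therefore certifies at least the level that [1] does.

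More generally, the compact sets $\mathcal Z_{1+\varepsilon}\cap\{V=\gamma\}$ decrease to $\mathcal Z_1\cap\{V=\gamma\}$ as $\varepsilon\downarrow0$, so $\Psi_{1+\varepsilon}\downarrow\Psi_1$. Every admissible pair with $\Psi_1<0$ thus satisfies the hypothesis of part 2 for small enough $\varepsilon$ and $\eta$.

### D. Necessity of the loss

The exponential time hypothesis (ETH) [22] implies that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$. Below, $\mathsf b$ is the bit length of a rational problem instance.

**Proposition III.7.** *Consider algorithms with properties 1 and 2 of Theorem III.5, in either case of Assumption II.1. Unless P = NP, none runs in time polynomial in $\mathsf b$, $\Lambda$ and $1/\varepsilon$, and none achieves $\varepsilon=0$ in time polynomial in $\mathsf b$ and $\Lambda$. Under ETH, none runs in time $(\mathsf b\Lambda)^{O(\varepsilon^{-a})}$ for a constant $a<1/2$.*

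*Proof.* Take a 3-SAT formula with three distinct variables in each clause. Add unused variables so that their number $n\ge4$ is a square. For clause $k$, let $c_k\in\{0,\pm1\}^n$ record the assignment of its three variables that falsifies it. Use the samples $\pm2e_i/\sqrt n$ and $c_k/\sqrt n$, all with value $d=0$. Put
$$
R=\max_{|x|=1}\min_j|x-x_j|,\qquad\omega=\frac1{16n^2}.
$$
For $|x|=1$ and $v=\sqrt n\,x$, the numbers $n|x-x_j|^2$ are $n+4\mp4v_i$ and $n+3-2c_k^\top v$. A satisfying assignment $v\in\{\pm1\}^n$ makes all of them at least $n$, so then $R\ge1$.

Conversely, suppose they all exceed $n-\frac1{2n}$. Then $|v_i|<1+\frac1{8n}$ for every $i$. Since $|v|^2=n$, it follows that $v_i^2>1/2$ for every $i$. Also $c_k^\top v<2<3/\sqrt2$, so the signs of $v$ falsify no clause. An unsatisfiable formula therefore has $R^2\le1-\frac1{2n^2}$, and hence $R\le1-4\omega$.

Choose
$$
P=B=I,\quad A=-(1-2\omega)I,\quad L=1,\quad\Gamma=\{1\},\quad\mathbb U=\tfrac{\omega}{\sqrt n}[-1,1]^n,\quad\varepsilon=\eta=\omega,
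$$
with $\mathbb X=[-2,2]^n$, $\mathcal R=\{n^{-1/2}\le|x|\le1\}$ and $\Lambda=16n^2$. In both cases (S) and (V),
$$
\Psi_\theta(1,0)=-(1-2\omega)+\theta R .
$$

If the formula is unsatisfiable, then $\Psi_{1+\varepsilon}(1,0)\le-\eta$, and the algorithm must output a pair. If it is satisfiable, then $\Psi_1(1,0)\ge2\omega$. Inputs from $\mathbb U$ change $F$ on the boundary by at most $\omega$, so by Lemma III.1 no pair may be output.

The algorithm thus decides 3-SAT. So does an algorithm for $\varepsilon=0$, because $\Psi_1\le\Psi_{1+\varepsilon}$. Finally, on these instances $(\mathsf b\Lambda)^{O(\varepsilon^{-a})}=2^{O(n^{2a}\log n)}$, which is $2^{o(n)}$ for $a<1/2$. ∎

## IV. Safe sets using nonlinear feedback

A linear backup law may leave input authority unused. For a fixed number of inputs, the same search removes this restriction.

### A. Saturated control law

Let $\sigma(b)=\min_{u\in\mathbb U}b^\top u$, which is $\Lambda$-Lipschitz. The best achievable value of $F$ is
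$$
\Phi(z)=F(z,0)+\sigma(B^\top Px).
$$
Consider the Lipschitz law
$$
u_{\mathcal S}(x)=\operatorname{Proj}_{\mathbb U}\!\left(-\frac{2\Lambda^2}{\eta}B^\top Px\right). \tag{8}
$$
It minimizes $x^\top PBu+\frac{\eta}{4\Lambda^2}|u|^2$ over $\mathbb U$. Therefore
$$
F(z,u_{\mathcal S}(x))\le\Phi(z)+\eta/4. \tag{9}
$$

### B. Certification of a level

On $\mathcal S(\gamma_2)$ we have $|B^\top Px|\le\Lambda^3$. The lattice construction of Section III-C gives a set $\mathcal B\subset\mathbb R^m$ of $\Lambda^{O(m)}$ points that approximates this ball to within $\Lambda^{-6}\le\eta/(16\Lambda)$. For $b\in\mathcal B$, define the quadratic function
$$
f_b(z)=F(z,0)+\sigma(b)-\frac{2\Lambda^2}{\eta}|B^\top Px-b|^2+\frac\eta2 .
$$

**Algorithm 2.** Among the levels of Algorithm 1, output the largest $\gamma$ that passes both tests below. Report failure if there is none.

1. Every $z_j\in\mathcal W(\gamma)$ has $\Phi(z_j)\le-\eta/2$.
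2. $\mathrm{Search}(\gamma,f_b)$ returns nothing for every $b\in\mathcal B$.

**Theorem IV.1.** *Under the assumptions of Theorem III.5, the following hold.*

1. *If Algorithm 2 outputs $\gamma$, then $\mathcal S(\gamma)$ is safe under (8) for every 1-consistent nonlinearity.*
2. *Suppose $\gamma^*\in\Gamma$ and some map $u^*:\partial\mathcal S(\gamma^*)\to\mathbb U$, not necessarily continuous, satisfies $F(z,u^*(x))\le-\eta$ for all $z\in\mathcal Z_{1+\varepsilon}$ with $V(x)=\gamma^*$. Then the algorithm outputs a level $\gamma\ge\gamma^*$.*
3. *It solves at most $\Lambda^{O(m)}(N\Lambda)^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ programs of the form (3).*

*Proof.* Put $t=|B^\top Px-b|$. The Lipschitz bound on $\sigma$ gives
$$
-\Lambda t-\frac{2\Lambda^2t^2}{\eta}\ \le\ f_b(z)-\Phi(z)-\frac\eta2\ \le\ \Lambda t-\frac{2\Lambda^2t^2}{\eta}\ \le\ \frac\eta8 .
$$
Hence $f_b\le\Phi+5\eta/8$ everywhere. At each boundary point some $b\in\mathcal B$ has $t\le\eta/(16\Lambda)$, and for this $b$ we have $f_b(z)\ge\Phi(z)+3\eta/8$.

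1) Suppose $z^*\in\mathcal Z_1$ lies on the boundary and $\Phi(z^*)>-\eta/4$. Then $f_b(z^*)>0$ for some $b$. By the second test and Lemma III.4, $x^*$ is at distance less than $\rho_0$ from a sample $x_j$. Lemma III.2 gives $z_j\in\mathcal W(\gamma)$ and $\Phi(z_j)>-\eta/2$, contradicting the first test. So $\Phi\le-\eta/4$ at all such points, and (9) and Lemma III.1 prove safety.

2) The hypothesis gives $\Phi\le-\eta$ on $\mathcal Z_{1+\varepsilon}\cap\{V=\gamma^*\}$. At the smallest listed level $\gamma\ge\gamma^*$, Lemma III.2 gives $\Phi\le-13\eta/16$ on $\mathcal W(\gamma)$, so the first test is passed. Moreover $f_b\le-3\eta/16$ on $\mathcal W(\gamma)$ for every $b$. No valid functional can then have $\mathbb Ef_b\ge0$, so the second test is passed as well.

3) There are $\Lambda^{O(m)}$ searches in total, and Lemma III.4 applies to each. ∎

## V. Conclusion

For an ellipsoid of given shape and noise-free Lipschitz data, polynomially many convex programs recover the largest certifiable level, up to a fixed relative loss in the Lipschitz bound and an inverse-polynomial margin. No density of the samples is required. The guarantee covers linear controllers for any number of inputs, and all feedback laws for a fixed number of inputs. Removing the relative loss in polynomial time would imply P = NP.

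As in [1], the shape $P$ is not optimized. Whether it can be optimized with a similar guarantee is left open, as is whether the dependence on $\Lambda$ can be made polylogarithmic.
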